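# Beating enumeration in polynomial space for non-convex integer quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an arbitrary quadratic function of $n$ binary variables, a problem that contains Max-Cut and Max-2-SAT. We reformulate it over a family of disjoint polytopes and prune the enumeration with convex quadratic programs. For integer coefficients of absolute value at most $W$, the resulting algorithm is deterministic and runs in time $2^{n-\Omega(n/\log(nW))}$. For integer coefficients of any size, we give a Monte Carlo algorithm running in time $2^{n-\Omega(n/\log^2 n)}$. Both algorithms use polynomial space, and both bounds hold in the worst case, up to a factor polynomial in the input length. The second result extends to bounded integer variables with linear equality constraints. We do not obtain time $(2-\varepsilon)^n$, and we do not treat quadratic constraints.

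**Key words:** Integer quadratic programming, Max-Cut, exact exponential algorithms, polynomial space, convex quadratic programming, branch-and-bound

## 1 Introduction

This paper concerns the exact solution of the program

$$(QP)\quad\begin{cases}\min\ f(x)=x^TQx+q^Tx\\ \text{s.t. }\ x\in\{-1,1\}^n,\end{cases}$$

where $n\ge2$, $Q$ is symmetric, and the entries of $Q$ and $q$ are integers of absolute value at most $W\ge1$. We assume nothing about the eigenvalues or the density of $Q$.

Billionnet, Elloumi and Lambert [3] solve bounded integer quadratic programs by a branch-and-bound algorithm whose nodes are convex quadratic programs with linear constraints. They determine the best root bound within their family of reformulations and evaluate the method experimentally. Their work leads to a basic question: can convex quadratic node problems be guaranteed to remove a large part of the enumeration, on every instance?

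Depth-first branch-and-bound needs only polynomial space, and little is known under this restriction. Williams [12] solves $(QP)$ with polynomially bounded coefficients in time $O(1.74^n)$, but uses exponential space. Whether Max-Cut can be solved in time $(2-\varepsilon)^n$ and polynomial space is a long-standing question [12, 13]. For instances of average degree $d$, polynomial space allows time about $2^{(1-2/(d+1))n}$ [9], and $2^{(1-\Omega(\log d/d))n}$ for large $d$ [5]. On dense instances these bounds save only a polynomial factor.

We prove that polynomial space suffices to save

- a factor $2^{\Omega(n/\log(nW))}$ deterministically (Theorem 1), and hence a factor $2^{\Omega(n/\log n)}$ for unweighted Max-Cut and Max-2-SAT;
- a factor $2^{\Omega(n/\log^2n)}$ for coefficients of any size, with a bounded probability of error (Theorem 2).

To our knowledge, no saving of the form $2^{n^{1-o(1)}}$ was previously known in polynomial space, even for unweighted Max-Cut.

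Our source of convexity differs from that of [3]. Given an assignment $y$ of a quarter of the variables, consider the real values of the other variables for which $y$ is the best choice. They form a polytope. A projection onto this polytope usually produces a cut that removes almost all completions of a node. We show that a polytope for which this fails has a neighbourhood of large volume. Since the polytopes are separated from each other, only a few of them can fail.

Pruning by dominance is classical [7]. We also use Talagrand's convex distance inequality [10], and a change of variables in the spirit of transportation inequalities [11]. For large coefficients we use the exchange method for rounding a polytope [1, 8], and the polynomial-space Subset Sum algorithm of [2, 4].

Section 2 gives the reformulation, and Section 3 the deterministic algorithm. Section 4 removes the dependence on $W$. Section 5 treats general integer variables and linear equalities, and Section 6 concludes.

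**Notation.** The symbol $O^*$ hides factors polynomial in the input length, and "polynomial space" also refers to the input length. The function $\log$ is in base 2. Norms and distances are Euclidean unless indicated, and $B$ is the unit ball. We set

$$s=\lfloor n/4\rfloor,\qquad m=n-s,\qquad \mathcal C=\{-1,1\}^m,$$

so that $m/3-1\le s\le m/3$. We assume that $n$ exceeds a suitable absolute constant, since smaller instances can be enumerated. The ball of radius $\lambda\sqrt{m/48}$ centred at the origin of $\mathbb R^m$ is denoted by $B_\lambda$. A ball of radius $r$ has volume at most $(2\pi e r^2/m)^{m/2}$, which gives

$$\operatorname{vol}(B_{1.02})\le2^{-0.71m}.\tag{1}$$

## 2 A reformulation of (QP) over disjoint polytopes

Write $x=(y,t)$ with $y\in\{-1,1\}^s$ and $t\in\mathcal C$, and order the vectors $y$ lexicographically. The difference $f(y,t)-f(y',t)$ is an affine function of $t$. We define the *cell* $K_y$ as the set of all $t\in[-1,1]^m$ such that

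$$\begin{cases} f(y,t)-f(y',t)\le 0&\text{for all }y'>y,\\ f(y,t)-f(y',t)\le-1&\text{for all }y'<y.\end{cases}$$

**Lemma 1.**

*(i) The optimal value of $(QP)$ is the minimum of $f(y,t)$ over all $y$ and all $t\in K_y\cap\mathcal C$.*

*(ii) Points of different cells are at distance at least $1/(n^2W)$.*

*(iii) Let $K=K_y\cap V$, where $V$ is the affine hull of given points of $\mathcal C$. In time $O^*(2^s)$ and polynomial space, one can test whether $K$ is empty, find its affine hull, find a vertex optimizing a linear function, and project a point of $\{-1,0,1\}^m$ onto $K$.*

*Proof.* (i) The function $f$ is integral on the cube. Hence each $t\in\mathcal C$ lies in the cell of the first minimizer of $f(\cdot,t)$.

(ii) For $y<y'$, the function $f(y,\cdot)-f(y',\cdot)$ is at most $0$ on $K_y$ and at least $1$ on $K_{y'}$. The entries of its gradient have absolute value at most $4sW\le nW$.

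(iii) The inequalities defining $K$ have polynomial encoding length, and we can separate over them by scanning all $y'$. The claims follow from the ellipsoid method [6]. The projection is a rational point of polynomial encoding length, so continued fractions recover it exactly from a sufficiently accurate approximation. □

We say that a procedure *lists* $K$ if it generates a sequence of points of $\mathcal C$ that includes all of $K\cap\mathcal C$. To solve $(QP)$, it suffices to list every cell and keep the best pair $(y,t)$ encountered.

## 3 Pruning with convex quadratic programs

Fix an integer $g$ with $1\le g\le m/100$. The aim is to list most cells in time $O^*(2^{m-g})$.

**Definition 1.** A non-empty closed convex set $K\subseteq\mathbb R^m$ is *central* if

$$\mathbb E\,\operatorname{dist}(t/2,K)^2\le36g,$$

where $t$ is uniform on $\mathcal C$.

### 3.1 Listing a polytope that is not central

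Let $K$ be as in Lemma 1(iii), and non-empty. Partition $\{1,\dots,m\}$ into sets $I$ and $J$ whose sizes differ by at most one. Write $t=t_I+t_J$, where each part is padded with zeros.

> **Procedure List$(K,I)$.** For each of the $2^{|I|}$ values of $t_I$:
>
> **step 1:** Solve the convex quadratic program $\min\{\|a\|^2:\ t_I+a\in K\}$.
>
> **step 2:** If its solution satisfies $\|a\|^2\le4g$, generate all completions $t_I+t_J$.
>
> **step 3:** Otherwise, generate only the completions that satisfy $a^Tt_J\ge\|a\|^2$.

**Lemma 2.** *In polynomial space, $K$ can be listed in time $O^*(2^m)$. If $K$ is not central, the same algorithm takes time $O^*(2^{m-g})$.*

*Proof.* The point $t_I+a$ is the projection of $t_I$ onto $K$. Thus every $t\in K$ satisfies $a^T(t-t_I-a)\ge0$, and the cut of step 3 is valid.

The solutions of this cut can be generated with polynomial delay by backtracking. Indeed, a partial assignment extends to a solution if and only if the completion with $a_jt_j=|a_j|$ on all free coordinates is a solution. By Hoeffding's inequality, the fraction of completions generated in step 3 is at most $e^{-\|a\|^2/2}\le e^{-2g}$.

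Let $A_I$ be the set of vectors $t_I$ handled in step 2, and let $p_I=|A_I|/2^{|I|}$. The running time is

$$O^*\big(2^{|I|+s}+2^m(e^{-2g}+p_I)\big),$$

and $|I|+s\le m-g$. We interleave List$(K,I)$ and List$(K,J)$, and stop when one of them finishes. It remains to show that $K$ is central if both $p_I$ and $p_J$ are at least $e^{-g}$.

Talagrand's inequality [10] gives, for $t_I$ uniform,

$$\mathbb E\exp\big(\operatorname{dist}(t_I,\operatorname{conv}A_I)^2/16\big)\le1/p_I .$$

By Jensen's inequality, $\mathbb E\operatorname{dist}(t_I,\operatorname{conv}A_I)^2\le16g$. Since $K$ is convex, every point of $\operatorname{conv}A_I$ is within distance $2\sqrt g$ of $K$. Therefore

$$\mathbb E\operatorname{dist}(t_I,K)^2\le(4\sqrt g+2\sqrt g)^2=36g.$$

The same bound holds for $t_J$. The squared distance to $K$ is a convex function and $t/2$ is the midpoint of $t_I$ and $t_J$, so $K$ is central. □

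### 3.2 Central sets have large neighbourhoods

A central set may be flat in about $g$ directions. The next lemma shows that, as far as volume is concerned, nothing much worse can happen.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1/100]$ with the following property. If $K$ is central, $0<\delta\le1$ and $g\log(m/\delta)\le c_0m$, then*

$$\operatorname{vol}\big((K+\delta B)\cap B_{1.01}\big)\ge2^{-1.01m}.$$

*Proof.* We construct an injective map that sends half of a cube into $K+\delta B$ and loses little volume.

⋄ *Passing to continuous random variables.* Let $w$ be uniform on $[-\frac14,\frac14]^m$. Independently, let $\xi$ have independent coordinates with density

$$p(z)=4\cos^2(2\pi z)\quad\text{on }[-\tfrac14,\tfrac14].$$

The coordinates of $w+\xi$ are independent, symmetric, and lie in $[-\frac12,\frac12]$. Given $w+\xi$, draw independent signs $t_i$ with means $2(w_i+\xi_i)$. Then $t$ is uniform on $\mathcal C$, and $t/2$ has conditional mean $w+\xi$. Put

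$$\Delta(w)=\mathbb E_\xi\operatorname{dist}(w+\xi,K)^2 .$$

Jensen's inequality and centrality give $\mathbb E\,\Delta(w)\le36g$. Moreover, $\mathbb E\,w_i^2=1/48$. By Markov's inequality and the law of large numbers, the set

$$\Omega=\{w\in[-\tfrac14,\tfrac14]^m\cap B_{1.005}:\ \Delta(w)\le100g\}$$

has probability at least $1/2$. Its volume is thus at least $2^{-m-1}$.

⋄ *Smoothing the projection.* Let $\pi_K$ be the projection onto $K$, and put $G(u)=u-\pi_K(u)$. The map $G$ is 1-Lipschitz and is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,K)^2$. Define

$$\bar G(w)=\mathbb E_\xi\,G(w+\xi)\qquad(w\in\mathbb R^m).$$

This map is continuously differentiable. Its Jacobian $H(w)$ is symmetric, with eigenvalues in $[0,1]$. Since $\mathbb E\,\xi=0$ and $K$ is convex,

$$w-\bar G(w)=\mathbb E_\xi\,\pi_K(w+\xi)\in K,\qquad\|\bar G(w)\|^2\le\Delta(w).\tag{2}$$

Let $\psi=-p'/p$. Differentiating the convolution gives

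$$H_{ij}(w)=\mathbb E_\xi\big[G_i(w+\xi)\,\psi(\xi_j)\big].$$

The variables $\psi(\xi_j)$ are independent, with mean $0$ and variance $\int p'^2/p=16\pi^2$. Applying Bessel's inequality to each $G_i$ and summing over $i$, we obtain

$$\sum_{i,j}H_{ij}(w)^2\le16\pi^2\Delta(w).\tag{3}$$

⋄ *Changing variables.* Let $\theta=\delta/(10\sqrt m)$ and

$$\Psi(w)=w-(1-\theta)\bar G(w).$$

The Jacobian of $\Psi$ is symmetric and positive definite on all of $\mathbb R^m$, so $\Psi$ is injective. For $w\in\Omega$, (2) gives

$$\operatorname{dist}(\Psi(w),K)\le10\theta\sqrt g\le\delta,\qquad\|\Psi(w)-w\|\le10\sqrt g.$$

Hence $\Psi(\Omega)\subseteq(K+\delta B)\cap B_{1.01}$ when $c_0$ is small enough.

For $z\in[0,1]$, the power series of the logarithm shows that

$$-\ln\big(1-(1-\theta)z\big)\le z+z^2\ln(1/\theta).$$

We apply this to the eigenvalues of $H(w)$ for $w\in\Omega$. By (3), their squares sum to $O(g)$, so the eigenvalues themselves sum to $O(\sqrt{gm})$. It follows that

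$$-\log\det D\Psi(w)=O\big(\sqrt{gm}+g\log(m/\delta)\big),$$

which is at most $0.005m$ when $c_0$ is small enough. Therefore

$$\operatorname{vol}\Psi(\Omega)\ge2^{-m-1}\,2^{-0.005m}\ge2^{-1.01m}.\qquad\square$$

### 3.3 A solution algorithm for (QP)

> **Algorithm 1**
>
> **step 1:** Put $\delta=1/(3n^2W)$ and $g=\lfloor c_0m/\log(m/\delta)\rfloor$. If $g=0$, solve $(QP)$ by enumeration and stop.
>
> **step 2:** For each $y$ with $K_y\ne\emptyset$, list $K_y$ as in Lemma 2.
>
> **step 3:** Return the best pair $(y,t)$ encountered.

**Theorem 1.** *There is an absolute constant $c>0$ such that Algorithm 1 solves $(QP)$ deterministically, in polynomial space and in time*

$$O^*\big(2^{\,n-cn/\log(nW)}\big).$$

*Proof.* Correctness follows from Lemma 1(i). If $g=0$, then $n/\log(nW)$ is bounded and enumeration meets the time bound.

Suppose $g\ge1$. By Lemma 1(ii), the sets $K_y+\delta B$ are pairwise disjoint. By Lemma 3 and (1), the number of central cells is at most

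$$2^{-0.71m}/2^{-1.01m}=2^{0.3m}.$$

Lemma 2 bounds the total time by $O^*(2^s2^{m-g}+2^{0.3m}2^m)$. Since $0.3m\le s-g$, this is $O^*(2^{n-g})$, and $g=\Omega(n/\log(nW))$. □

Four times the indicator of a constraint on two Boolean variables is a quadratic polynomial in $\pm1$ variables with integer coefficients. This gives the following consequence.

**Corollary 1.** *Max-Cut, Max-2-SAT and Boolean Max-2-CSP on $n$ variables, with polynomially bounded integer weights, can be solved deterministically in time $O^*(2^{n-\Omega(n/\log n)})$ and polynomial space.*

### 3.4 Illustrative examples

First let $m=3s$ and

$$f(y,t)=-\sum_{i=1}^s y_i(t_i+t_{s+i}+t_{2s+i})+\beta(t),$$

where $\beta$ is any integral quadratic function. The cell $K_y$ satisfies the $s$ inequalities $y_i(t_i+t_{s+i}+t_{2s+i})\ge0$. Their supports are disjoint, and the random point $t/2$ violates each of them by at least $1/2$ with probability $1/2$. Hence $\mathbb E\operatorname{dist}(t/2,K_y)^2\ge s/24$, and no cell is central for large $n$.

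Now let

$$f(y,t)=\Big(\sum_{i=1}^s2^{i-1}y_i+\sum_{j=1}^m\beta_jt_j\Big)^2,\qquad 2^s\le\beta_j\le2^{s+1}.$$

The $2^s$ cells are parallel slices of the cube, all passing close to the origin. They are all central once $g$ exceeds an absolute constant. Thus projections alone do not suffice when the coefficients are exponentially large.

## 4 Extension to arbitrary coefficients

The last example is a Subset Sum problem. We use the following result of Bansal, Garg, Nederlof and Vyas [2], in the version without a random oracle proved by Chen, Jin, Williams and Wu [4].

**Fact 1.** *Subset Sum with $N$ items can be decided by a Monte Carlo algorithm in time $O^*(2^{0.86N})$ and polynomial space.*

The same holds for systems of rational linear equations in $N$ binary variables, since the equations can be aggregated with large multipliers. Repetition makes the error probability exponentially small. Until the proof of Theorem 2, we assume that all answers are correct.

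In this section we set

$$g=\Big\lfloor\frac{m}{10^6\log^2m}\Big\rfloor,\qquad b=\lceil100g\log m\rceil,\qquad\kappa=8(m+1).$$

### 4.1 Preprocessing a cell

For a fixed $y$, the following procedure maintains an affine space $V$ containing $K_y\cap\mathcal C$. Initially $V=\mathbb R^m$.

> **Procedure Reduce$(y)$**
>
> **step 1:** Put $K=K_y\cap V$, and stop if $K$ is empty. Let $A=\operatorname{aff}K$ and $d=\dim A$. Find a $d$-simplex with vertices in $K$ whose barycentric coordinates $\lambda_0,\dots,\lambda_d$ satisfy $|\lambda_j|\le2$ on $K$.
>
> **step 2:** Consider the family of affine functions $t_1,\dots,t_m,\lambda_0/\kappa,\dots,\lambda_d/\kappa$ on $A$. Select from it a basis of the affine functions on $A$ in which every member of the family has coefficients in $[-2,2]$. Let this basis consist of the $t_i$ with $i\in I_0$ and the $\lambda_j/\kappa$ with $j\in J_0$.
>
> **step 3:** If $|I_0|\le m-g$, list $K$ by enumerating the coordinates in $I_0$, and stop.
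>
> **step 4:** Extend each $\lambda_j$ to a rational affine function on $\mathbb R^m$. Round its $m+1$ coefficients to the nearest multiples of $1/(m+1)$, and call the result $\tilde\lambda_j$. Define
> $$S=\{t\in\mathcal C\cap A:\ |\tilde\lambda_j(t)|\le3\ \text{ for all }j\in J_0\}.$$
>
> **step 5:** If $S$ is empty, stop. If $\operatorname{aff}S\ne V$, replace $V$ by $\operatorname{aff}S$ and return to step 1. Otherwise output $K$ and the description of $S$.

**Lemma 4.** *Reduce$(y)$ runs in time $O^*(2^{m-g})$ and polynomial space. It either lists $K_y$, or outputs $K$ and $S$ such that:*

*(i) $K_y\cap\mathcal C=K\cap\mathcal C\subseteq S$, and $\operatorname{aff}S=\operatorname{aff}K=V$;*

*(ii) $|\lambda_j|\le\Lambda:=16(m+1)^2$ on $S$, for every $j=0,\dots,d$;*

*(iii) $S$ can be listed in time $O^*(2^{m-g}+2^b|S|)$ and polynomial space.*

*Proof.*

⋄ *Steps 1 and 2.* Start from $d+1$ affinely independent vertices of $K$. While some vertex of $K$ has $|\lambda_j|>2$, exchange it with the $j$-th vertex of the simplex. Each exchange at least doubles the volume. The vertices have polynomial encoding length, so there are polynomially many exchanges. By Lemma 1(iii), step 1 takes time $O^*(2^s)$.

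The same exchanges, now doubling a determinant, carry out step 2 in polynomial time. The family spans the affine functions on $A$, because the $\lambda_j$ do.

⋄ *Step 3.* Express any coordinate $t_i$ in the chosen basis. On $K$, the terms indexed by $J_0$ contribute at most $(m+1)\cdot4/\kappa=1/2$ in absolute value. For $t\in K\cap\mathcal C$, the value $t_i$ is therefore the sign of the sum of the terms indexed by $I_0$. Each assignment of the coordinates in $I_0$ thus gives at most one candidate point.

If the procedure continues, then $|I_0|\ge m-g+1$. Since $|I_0|+|J_0|=d+1\le m+1$, we have $|J_0|\le g$.

⋄ *Step 4.* Rounding changes a function by at most $1/2$ on $\mathcal C$, so $K\cap\mathcal C\subseteq S$. On $S$ we have $|\lambda_j|\le4$ for $j\in J_0$, so every basis function has absolute value at most $1$. Hence $|\lambda_j|\le2(m+1)\kappa=\Lambda$ on $S$ for all $j$. This proves (ii).

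Each condition $|\tilde\lambda_j(t)|\le3$ restricts an integer to a range of $6m+7$ values. It can be written as an equation with at most $2\log m$ binary slack variables. Thus $S$ is described by linear equations with at most $2g\log m\le b/50$ additional binary variables.

⋄ *Step 5.* We construct an affine basis of $S$ one point at a time, finding each point by fixing variables and using Fact 1. The affine hull of the points already found is defined by at most $m$ equations $e(t)=0$, with integer coefficients of $O(m\log m)$ bits.

If $e(t)\ne0$ at some $t\in\mathcal C$, then some positive integer $r\le m^2$ does not divide $e(t)$. This is because $\operatorname{lcm}(1,\dots,m^2)\ge2^{m^2}$. After the coefficients of $e$ are reduced modulo $r$, the resulting function takes only $O(m^3)$ integer values on $\mathcal C$. We try every equation $e$, every $r$, and every such value that is not divisible by $r$. This either finds a new point or shows that the basis is complete.

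Step 5 therefore costs $O^*(2^{0.86(m+b/50)})\le O^*(2^{m-g})$. Each return to step 1 lowers $\dim V$, and $V$ remains spanned by points of $\mathcal C$. So there are at most $m+1$ rounds, and encoding lengths stay polynomial. At the output, the inclusions $S\subseteq A\subseteq V=\operatorname{aff}S$ give (i).

⋄ *Listing $S$.* For each assignment of the first $m-b$ coordinates, we use Fact 1 to test whether it extends to a point of $S$. One test costs $O^*(2^{0.86\cdot1.02b})\le O^*(2^{0.9b})$. If the answer is positive, we generate all $2^b$ completions. At most $|S|$ answers are positive, so the total time is $O^*(2^{m-0.1b}+2^b|S|)$. This proves (iii). □

### 4.2 Counting the remaining cells

Call $y$ *difficult* if Reduce$(y)$ outputs a central polytope $K$ and a set $S$ with $|S|\ge2^{m-2b}$. By Lemmas 2 and 4, every other cell can be listed in time $O^*(2^{m-g})$.

Cells may now be exponentially close to each other, so we cannot use the volumes of their neighbourhoods directly. We count instead the points of a fixed grid that lie in the cells themselves.

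**Lemma 5.** *At most $2^{0.31m}$ vectors $y$ are difficult.*

*Proof.* Let $M=m^8$ and $\Gamma=M^{-1}\mathbb Z^m$. We will show that the polytope $K\subseteq K_y$ of a difficult vector satisfies

$$|K\cap\Gamma\cap B_{1.015}|\ge M^m\,2^{-1.02m}.\tag{4}$$

This suffices. The cells are disjoint, and placing a cube of side $1/M$ around each grid point gives, by (1),

$$|\Gamma\cap B_{1.015}|\le M^m\operatorname{vol}(B_{1.02})\le M^m2^{-0.71m}.$$

Choose the integer $h$ with $2m^2\le2^h<4m^2$, and put

$$\sigma=2^h/M,\qquad\delta=\sigma/(2m),\qquad\eta=m^{-2}.$$

Let $\bar p$ be the barycentre of the final simplex of step 1. On the linear space $L=V-V$, define

$$\|v\|_*=\max_j|\lambda_j(\bar p+v)-\lambda_j(\bar p)|.$$

Let $K'=(1-\eta)K+\eta\bar p$. Each barycentric coordinate of $\bar p$ is at least $1/(m+1)$. Hence, by convexity,

$$K'+v\subseteq K\quad\text{whenever }v\in L\text{ and }\|v\|_*\le\frac{\eta}{m+1}.\tag{5}$$

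⋄ *A large set of short grid vectors.* Fix $t^*\in S$, and let

$$D=\Big\{\frac1{2M}\sum_{i=0}^{h-1}2^i(t^i-t^*):\ t^0,\dots,t^{h-1}\in S\Big\}\subseteq\Gamma\cap L.$$

In a given coordinate, the vectors $(t^i-t^*)/2$ take values in $\{0,1\}$ or in $\{0,-1\}$, according to the sign of $t^*$ in that coordinate. Uniqueness of binary expansions shows that $|D|=|S|^h$. Moreover, $D$ lies in an axis-parallel cube $E_0$ of side $\sigma$ that contains the origin. By Lemma 4(ii), $\|v\|_*\le\sigma\Lambda$ for all $v\in D$.

⋄ *Rounding within $V$.* By Lemma 4(i), $L$ has a basis of vectors $t-t^*$ with $t\in S$. Write a point $p'\in K'$ as $t^*$ plus a combination of these vectors, and round the coefficients to the nearest multiples of $1/M$. We obtain $z\in\Gamma\cap V$ such that

$$\|z-p'\|_\infty\le\frac mM\le\delta,\qquad\|z-p'\|_*\le\frac{m\Lambda}M\le\sigma\Lambda.$$

For large $m$,

$$2\sigma\Lambda\le\frac{128(m+1)^2}{m^6}\le\frac{\eta}{m+1}.$$

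Thus (5) gives $z+D\subseteq K\cap\Gamma$.

⋄ *Averaging.* Since $\delta\ge m^{-7}$, we have $g\log(m/\delta)\le8g\log m\le c_0m$, and Lemma 3 applies to $K$. The set

$$\Omega'=(1-\eta)\big((K+\delta B)\cap B_{1.01}\big)+\eta\bar p$$

is contained in $K'+\delta B$ and has volume at least $2^{-1.01m-1}$.

Let $E=E_0+[-2\delta,2\delta]^m$. Its volume is $\sigma^m(1+2/m)^m\le e^2\sigma^m$. Every $p\in\Omega'$ is within $\ell_\infty$-distance $2\delta$ of a point $z$ as above. The cube $p+E$ then contains $z+D$, and it lies in $B_{1.015}$. So it contains at least $|S|^h$ points of $K\cap\Gamma\cap B_{1.015}$.

On the other hand, a given point belongs to $p+E$ for a set of vectors $p$ of volume $\operatorname{vol}(E)$. Integrating over $p\in\Omega'$ yields

$$|K\cap\Gamma\cap B_{1.015}|\ \ge\ \frac{|S|^h\operatorname{vol}(\Omega')}{e^2\sigma^m}\ \ge\ \frac{M^m\,2^{-2bh}\,2^{-1.01m}}{2e^2}.$$

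Finally, $b\le101g\log m$ and $h\le3\log m$, so $2bh\le0.001m$. This proves (4). □

### 4.3 The algorithm

> **Algorithm 2**
>
> **step 1:** For each $y$, run Reduce$(y)$. If it outputs $K$ and $S$, interleave the listing of $K$ (Lemma 2) with the listing of $S$ (Lemma 4), until one of them finishes.
>
> **step 2:** Return the best pair $(y,t)$ encountered.

**Theorem 2.** *There is an absolute constant $c>0$ such that $(QP)$, with integer coefficients of any size, can be solved with probability at least $2/3$, in polynomial space and in time*

$$O^*\big(2^{\,n-cn/\log^2n}\big).$$

*Proof.* Suppose that all calls to Fact 1 are answered correctly. Then Algorithm 2 lists every cell, and so returns an optimal solution. A difficult vector $y$ costs $O^*(2^m)$, and any other costs $O^*(2^{m-g})$. By Lemma 5, the total time is

$$O^*\big(2^{s+m-g}+2^{0.31m+m}\big)=O^*(2^{n-g}),$$

because $0.31m\le s-g$.

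This error-free execution makes $O^*(2^n)$ calls. With polynomially many repetitions of each call, all answers are correct with probability at least $2/3$. We abort any execution that exceeds the time or space bound. □

## 5 The case of general integer variables and linear equalities

We now turn to the linearly constrained class considered in [3, Section 4]:

$$(P)\quad\begin{cases}\min\ x^TQx+q^Tx\\ \text{s.t. }\ Ax=a,\\ \phantom{\text{s.t. }}\ x_i\in\{0,\dots,u_i\},\quad i=1,\dots,n.\end{cases}$$

The data are rational, the $u_i$ are positive integers, and the number of equations is unrestricted. Enumeration visits $\mathcal N=\prod_i(u_i+1)$ points. We assume $\mathcal N\ge4$.

**Corollary 2.** *There is an absolute constant $c'>0$ such that $(P)$ can be solved, or declared infeasible, correctly with probability at least $2/3$, in polynomial space and in time*

$$O^*\big(\mathcal N^{\,1-c'/(\log\log\mathcal N)^2}\big).$$

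*Proof.* Clear denominators and add a large multiple of $\|Ax-a\|^2$ to the objective. A multiplier of polynomial encoding length makes every infeasible point worse than every feasible one.

Write $v_i=u_i+1=\sum_{j\in E_i}2^j$, and partition $\{0,\dots,u_i\}$ into intervals of sizes $2^j$, $j\in E_i$. By binary expansion, each product of such intervals gives an instance of $(QP)$ with $d\le\log\mathcal N$ variables.

Theorem 2 solves this instance in time $O^*(2^{(1-\tau)d})$, where $\tau=c/(\log\log\mathcal N)^2$ and we may take $c<1$. Instances with $d\le1$ are trivial. We repeat each run polynomially many times, so that all instances are solved correctly with probability at least $2/3$.

Up to a polynomial factor, the total time is

$$\prod_i\sum_{j\in E_i}2^{(1-\tau)j}\ \le\ \prod_iv_i^{1-\tau}|E_i|^\tau\ \le\ \mathcal N^{1-\tau/3}.$$

The first inequality is Hölder's. The second follows from $v_i\ge2^{|E_i|}-1\ge|E_i|^{3/2}$. □

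## 6 Conclusion

Convex quadratic node problems can be guaranteed to remove most of the enumeration for a non-convex binary quadratic program. In polynomial space they save a factor $2^{\Omega(n/\log(nW))}$. Combined with a randomized Subset Sum routine, they save $2^{\Omega(n/\log^2n)}$ whatever the size of the coefficients. These results are asymptotic, and we make no claim about practical performance.

Time $(2-\varepsilon)^n$ in polynomial space is not reached here. In Theorem 1, the remaining logarithm comes from a single step: contracting about $g$ directions to the width $\delta$ in Lemma 3.

Quadratic constraints are a second open direction. With such constraints, the set of points for which a given $y$ is the best feasible choice need not be convex.
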